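# The Worst-Case Information in Rankings of Ordinal Ratings and Its Connections with Coupon Collecting

Claude

*Autonomous unpublished manuscript*

## Abstract

Ratings of $p$ items on a scale $0,\dots,M$ are often replaced by the ranking, with ties, that they induce. For the consecutive-ratio Markov random field with $M\ge2$, this is known to lose Fisher information in every direction. We determine how large the loss can be when every conditional rating probability is at least $\alpha/(M+1)$, for a fixed $\alpha\in(0,1)$. The answer is governed by the probability $\rho$ that $p$ draws, each giving every level probability $\alpha/(M+1)$, use all the levels. For $p\ge M+3$, the worst-case efficiency of rankings is $\rho$ and the minimax number of rankings needed to learn the rating distribution is $1/\rho$, both up to factors polynomial in $p$. With $p$ proportional to $M$, this is exponentially many rankings, although polynomially many ratings suffice. As $M\to\infty$, the worst-case efficiency passes from zero to one at $\alpha p=(M+1)\{\log(M+1)+c\}$, with limit $\exp(-e^{-c})$. No weak-dependence assumption is needed.

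## 1 INTRODUCTION

Ordinal ratings are a standard form of feedback in recommender systems and in the evaluation of language models. They are frequently reduced to comparisons before a model is fitted. Chen, Chakraborty and Bhadra (2026) study this reduction under the consecutive-ratio Markov random field (CR–MRF) of Suggala et al. (2017). Their Proposition 2 shows that, with at least three levels, the complete weak ranking has strictly less Fisher information than the ratings in every direction. They evaluate the loss for two independent items of equal strength in an exponential race.

Strict inequality leaves open whether the loss is negligible or severe. A simple observation suggests where to look. If a judge uses all $M+1$ levels, then the ranking has $M+1$ tied groups and reveals the ratings. One could keep these rankings and discard the rest. This seems wasteful, since a ranking that misses only one level still locates every rating to within one unit.

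We show that, in the worst case, the discarded rankings are of almost no use. We construct two well separated CR–MRFs whose ranking probabilities cancel exactly, except on rating vectors that use nearly every level. We then prove matching bounds for dependent models, including the exact limiting efficiency in the critical range.

### 1.1 Related Works

The closest work is Chen et al. (2026), from which we take the model and the information identity. Shah et al. (2016) compare cardinal and ordinal measurements with one parameter per item. Goswami (2026) studies the weakest Fisher eigenvalue within the Plackett–Luce model. In transformation models, ranks lose no asymptotic information about regression coefficients for continuous outcomes (Bickel and Ritov, 1997) or binary outcomes (Hoff and Basu, 2026). There the outcome scale is a nuisance, whereas the CR–MRF has a parameter of interest for each item and level.

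Ranking deletes the unused levels, which makes it resemble a deletion channel. Alternating binomial weights appear in lower bounds for that channel (Ban et al., 2019; Rivkin et al., 2024), and our two-point construction uses the same device. The Fourier argument behind Proposition 1 is modeled on De et al. (2017) and Nazarov and Peres (2017). Orthogonal polynomials are an established tool for order statistics from finite populations (López-Blázquez and Castaño-Martínez, 2006; Papadatos and Xifara, 2013). We also use Gaussian decoupling of interactions, as in Bauerschmidt and Bodineau (2019), and a recursion of Stein–Chen type (Chen, 1975). To our knowledge, matching bounds for learning an ordinal graphical model from its rankings have not been given before.

### 1.2 Our Contributions

Throughout, $M\ge2$. The worst case is taken over CR–MRFs whose conditional probabilities are at least $\alpha/(M+1)$.

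1. For every $p\ge M+3$, we determine the worst-case efficiency and the minimax sample size up to polynomial factors (Theorems 1 and 2). For $p\le M+1$ the worst-case efficiency is zero.
2. We determine the worst-case efficiency up to an additive error that vanishes as $M\to\infty$, uniformly in $p$ (Theorem 3). For fixed $M$, the loss found by Chen et al. (2026) is exponentially small in $p$.
3. At the uniform model, we give $p(M-1)$ eigenvalues of the relative information in closed form. They show that below the transition almost all node directions are lost (Theorem 4).
4. For $p=O(M)$, the efficiency is exponentially small at every capped exponential race with rates of order $1/M$ (Proposition 1).

All proofs are in the Supplementary Material.

## 2 BACKGROUND ON THE CR–MRF AND ITS RANKINGS

Let $p\ge2$ and $N=M+1$. The CR–MRF on $\{0,\dots,M\}^p$ is
$$
P_\eta(y)\propto\exp\{\eta^\top T(y)\}
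=\exp\Big\{\sum_{j=1}^p\sum_{m=1}^M\theta_{j,m}\mathbf 1(y_j\le m-1)+\sum_{j<k}\theta_{jk}z_jz_k\Big\},
\qquad z_j=\frac{M-y_j}{M}.
$$
The weak ranking $R$ records the signs of all differences $Y_j-Y_k$.

We call $F=b^\top\{T-\mathbb E_\eta T\}$ a *score*. The scores are exactly the centered functions of the form $\sum_jf_j(y_j)+\sum_{j<k}c_{jk}y_jy_k$. The information matrices of $Y$ and $R$ satisfy
$$
b^\top\mathcal I_Yb=\mathbb E F^2,\qquad b^\top\mathcal I_Rb=\mathbb E[\mathbb E(F\mid R)^2],
$$
and $\mathcal I_Y$ is nonsingular (Chen et al., 2026, proof of Proposition 2). The efficiency of ranking in its least favorable direction is
$$
\operatorname{eff}(\eta)=\lambda_{\min}(\mathcal I_Y^{-1}\mathcal I_R)=\min_{F\ne0}\frac{\mathbb E[\mathbb E(F\mid R)^2]}{\mathbb EF^2}.
$$

Fix $\alpha\in(0,1)$, put $a=\alpha/N$, and define
$$
\mathcal H_\alpha=\{\eta:\ P_\eta(Y_j=m\mid Y_{-j}=y_{-j})\ge a\ \text{ for all }j,m,y\}.
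$$
This class allows strong dependence when $\alpha$ is small. For example, if every node potential has oscillation at most $W'$ and $\max_j\sum_k|\theta_{jk}|\le W$, then $\eta\in\mathcal H_\alpha$ for $\alpha\le e^{-W-W'}$.

We study two quantities. The first is $\operatorname{eff}_*=\inf_{\eta\in\mathcal H_\alpha}\operatorname{eff}(\eta)$. The second, $n_*$, is the least $n$ for which some estimator $\hat P$ based on $n$ independent rankings has
$$
\sup_{\eta\in\mathcal H_\alpha}\mathbb E_\eta\operatorname{TV}(\hat P,P_\eta)\le(1-\alpha)/4 .
$$

Consider $p$ independent draws, each equal to any given level with probability $a$ and blank with probability $1-\alpha$. Let $\rho(p,k)$ be the probability that $k$ specified levels all appear. We write
$$
\rho=\rho(p,N),\qquad \rho^\circ=\rho(p-1,M-1),\qquad \delta=(1-a)^p,\qquad u=N\delta .
$$
Thus $u$ is the expected number of levels that do not appear. Constants $C_\alpha$ depend only on $\alpha$.

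## 3 THE WORST-CASE COST OF RANKING

### 3.1 Two Models That Rankings Can Hardly Separate

Our construction places a fraction $1-\alpha$ of one item's mass either on even levels or on odd levels. A number of rating vectors depending only on $\alpha$ tells the two cases apart.

**Theorem 1.** *There are $\eta^0,\eta^1\in\mathcal H_\alpha$, both without edges, whose rating laws and ranking laws satisfy*
$$
\operatorname{TV}(P_{\eta^0},P_{\eta^1})=1-\alpha,\qquad
\operatorname{TV}(P^R_{\eta^0},P^R_{\eta^1})\le(1-\alpha)\rho^\circ .
$$
*Moreover, $n_*\ge1/(2\rho^\circ)$ and $\operatorname{eff}_*\le\rho^\circ\le e^{-(M-1)\delta}$. If $p\le M$, the two ranking laws can be made identical. If $p\le M+1$, then $\operatorname{eff}(0)=0$.*

**Remark 1.** Since $\rho^\circ\to0$ as $\alpha\to0$, the infimum of $\operatorname{eff}(\eta)$ over all finite parameters is zero for every $p$. A restriction such as $\mathcal H_\alpha$ is therefore needed for any positive bound.

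### 3.2 A Matching Bound for Dependent Ratings

**Theorem 2.** *Let $p\ge M+3$. Then $\operatorname{eff}_*\ge a^4\rho/(16p^6)$. There is also an estimator $\hat\eta$, using only those of the $n$ rankings that have $M+1$ tied groups, such that*
$$
\sup_{\eta\in\mathcal H_\alpha}\mathbb E_\eta\operatorname{TV}(P_{\hat\eta},P_\eta)\le\frac{36\,p^7}{a^4\sqrt{n\rho}} .
$$
*With $n$ rating vectors, the same risk bound is attainable with $\rho$ replaced by $1$.*

The probabilities $\rho$ and $\rho^\circ$ satisfy $\rho\ge a^2\rho^\circ$ in this range, so the two theorems meet.

**Corollary 1.** *For $p\ge M+3$, both $\log n_*$ and $\log(1/\operatorname{eff}_*)$ are within $C_\alpha\log p$ of $\log(1/\rho)$. In particular, as $M\to\infty$ with $\alpha$ fixed:*

1. *if $M+3\le p=O(M)$, then $n_*=\exp\{\Theta(M)\}$;*
2. *if $\alpha p=cN\log N+o(N)$ with $0<c<1$, then $n_*=\exp\{(1+o(1))M^{1-c}\}$;*
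3. *if $\alpha p\ge N\log N$, then $n_*$ is at most polynomial in $p$.*

We have not optimized the polynomial factors, and we make no claim about the cost of computing $\hat\eta$. Theorem 2 does not cover the boundary case $p=M+2$.

### 3.3 The Transition to Full Efficiency

Polynomial factors are too coarse to describe the range where the efficiency is of constant order. The next result removes them there.

**Theorem 3.** *For all $p\ge2$ and $M\ge2$ the following hold.*

*(a) For every $\eta\in\mathcal H_\alpha$,*
$$
\mathcal I_Y-\mathcal I_R\preceq N\,\mathbb P\{\operatorname{Bin}(p,a)\le2\}\;\mathcal I_Y .
$$

*(b) The worst-case efficiency satisfies*
$$
|\operatorname{eff}_*-e^{-u}|\le C_\alpha\frac{\log^3N}{\sqrt N}.
$$
*Hence $\operatorname{eff}_*\to\exp(-e^{-c})$ if $M\to\infty$ and $\alpha p/N-\log N\to c\in\mathbb R$.*

Part (a) limits any strengthening of Proposition 2 of Chen et al. (2026). For fixed $M$ and $\alpha$, an inequality $\mathcal I_Y-\mathcal I_R\succeq\epsilon\,\mathcal I_Y$ on $\mathcal H_\alpha$ can hold only with $\epsilon$ exponentially small in $p$.

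The limit in part (b) is the coupon collector law of Erdős and Rényi (1961). It is attained by independent items, so dependence does not make the limiting worst case any worse.

**Remark 2 (Covariates).** Suppose $\eta(x)$ is linear in the regression coefficients and lies in $\mathcal H_\alpha$ at every design point. Both information matrices are then sums of terms $J(x)^\top\mathcal I(\eta(x))J(x)$, with the same Jacobians $J(x)$. The efficiency guarantees of Theorems 2 and 3 therefore extend to the covariate-dependent CR–MRF.

## 4 Connections with the Uniform Model and Exponential Races

We now ask which directions are lost. At $\eta=0$ the ratings are independent and uniform. Let $Q_0,\dots,Q_M$ be the orthonormal polynomials of the uniform law on $\{0,\dots,M\}$, and let $K$ be the number of levels used. With $S(p,K)$ denoting the Stirling numbers of the second kind, define
$$
\sigma_{d,K}^2=\prod_{i=K+1}^{N}\Big\{1-\frac{d(d+1)}{i(i-1)}\Big\},\qquad
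\beta_K=\frac{S(p-1,K-1)}{(K-1)S(p,K)}\quad(K\ge2),\qquad \beta_1=0 .
$$
The product vanishes when $K\le d\le M$. Put $u_0=N(1-1/N)^p$.

**Theorem 4.** *Let $\eta=0$ and $d\in\{1,\dots,M\}\setminus\{2\}$. The score $\sum_jc_jQ_d(Y_j)$ is an eigen-direction of $\mathcal I_Y^{-1}\mathcal I_R$, with edge parameters included, in each of the following cases. Its eigenvalue is*
$$
\mathbb E[\sigma^2_{d,K}(1+\beta_K)]\quad\text{if }\sum_jc_j=0,
\qquad
\mathbb E[\sigma^2_{d,K}\{1-(p-1)\beta_K\}]\quad\text{if }c_1=\dots=c_p .
$$
*Both eigenvalues are at most*
$$
\frac p{p-1}\exp\Big\{-u_0\frac{d(d+1)}{M(M+1)}\Big\}.
$$
*If $M\to\infty$, $u_0\to v<\infty$ and $d/M\to x$, the first eigenvalue tends to $e^{-vx^2}$.*

Ranking thus damps a polynomial contrast more strongly as its degree grows. When $u_0\to\infty$, all but a vanishing fraction of the $pM$ node directions have efficiency tending to zero.

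Exponential loss also occurs away from flat distributions. Chen et al. (2026) relate the CR–MRF to Plackett–Luce models through discretized exponential races, and show that a capped race is a CR–MRF without edges. In the next result, efficiency still refers to all directions of the CR–MRF.

**Proposition 1.** *Fix $\Lambda\ge1$. Let $Y_j=\min(\lfloor U_j\rfloor,M)$, where the $U_j\sim\operatorname{Exp}(\gamma_j)$ are independent, $\Lambda^{-1}\le M\gamma_j\le\Lambda$ and $p\le\Lambda M$. The corresponding parameter satisfies $\operatorname{eff}(\eta)\le Ce^{-cM}$, with $c,C>0$ depending only on $\Lambda$.*

## 5 Application to a Five-Level Scale

Let $M=4$ and $\eta=0$. All five levels are used with probability
$$
\pi_p=1-5(0.8)^p+10(0.6)^p-10(0.4)^p+5(0.2)^p .
$$
By Theorem 4, the direction $\sum_jQ_4(Y_j)$ has efficiency $\pi_p-(p-1)(\pi_p-\pi_{p-1})/4$.

| Items $p$ | 5 | 6 | 10 | 20 |
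|---|---|---|---|---|
| Efficiency | 0 | 0.019 | 0.308 | 0.875 |

The MovieLens analysis of Chen et al. (2026) has five items and five levels. At those dimensions, rankings carry no information about this direction at the uniform parameter. With 50 items, Theorem 3(a) with $\alpha\uparrow1$ shows that every direction retains more than 99% of its information at that parameter.

## 6 CONCLUSIONS

Over CR–MRFs with conditional probabilities at least $\alpha/(M+1)$, the worst-case value of a ranking is governed by the chance that the whole scale is used. For large $M$, the transition from severe loss to full efficiency occurs at about $\alpha^{-1}M\log M$ items. These results concern the rating distribution and its parameters. Pairwise preference probabilities are means of functions of $R$ and remain easy to estimate. A natural next question is whether the edge parameters alone can be learned from polynomially many rankings below the transition, uniformly over $\mathcal H_\alpha$.

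---

# SUPPLEMENTARY MATERIAL

## S.1 Further details of the model

Let $\mathcal U(y)$ be the set of levels not used by $y$, and let $\mathcal C=\{\mathcal U(Y)=\varnothing\}$. The ranking determines whether $\mathcal C$ occurs, and on $\mathcal C$ it determines $Y$. Hence every score satisfies
$$
\mathbb E[\mathbb E(F\mid R)^2]\ge\mathbb E[F^2\mathbf 1_{\mathcal C}]. \tag{S1}
$$
We write $y^{S\to m}$ for the vector $y$ with the coordinates in $S$ set to $m$.

The set $\mathcal H_\alpha$ is closed and convex, because the reciprocal of each conditional probability is a sum of exponentials of linear functions of $\eta$. It is bounded, because all conditional log-odds are bounded and they determine $\eta$ linearly.

### S.1.1 Covering probabilities

Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). In particular, for nonnegative increasing functions of distinct counts, the expectation of the product is at most the product of the expectations.

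**Lemma 1.**

*(a) $P_\eta(\mathcal C)\ge\rho$ for $\eta\in\mathcal H_\alpha$.*

*(b) $\rho\le e^{-u}$ and $\rho^\circ\le e^{-(M-1)\delta}$.*

*(c) If $p\ge N$, then $\rho\ge a^2\rho^\circ$ and $\rho\ge(\alpha/e)^N$.*

*(d) If $0<\epsilon N<p$, then $\rho\ge\{1-e^{-a(p-\epsilon N)}\}^N-e^{-\epsilon^2N^2/(2p)}$.*

*Proof.* (a) By averaging, $P_\eta(Y_j=m\mid Y_1,\dots,Y_{j-1})\ge a$. We can therefore generate $Y$ sequentially from the draws of Section 2. Set $Y_j$ equal to the $j$th draw if it is not blank, and otherwise sample it from the residual conditional law.

(b) This follows from negative association.

(c) Let $p>k$. Condition on $k$ specified levels all appearing, and on the times of their first appearances. Any remaining draw is conditioned only to avoid some of those levels, so it equals a further specified level with probability at least $a$. Thus $\rho(p,k+1)\ge a\rho(p,k)$. Applying this twice gives $\rho\ge a^2\rho(p,M-1)\ge a^2\rho^\circ$. Also $\rho\ge N!\,a^N\ge(\alpha/e)^N$.

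(d) With a Poisson$(p-\epsilon N)$ number of draws the counts are independent, which gives the first term. The second term is the Chernoff bound for the number of draws exceeding $p$. ∎

### S.1.2 Exact cancellation

Let $h_L(m)=(-1)^m\binom Lm$, which is zero for $m>L$.

**Lemma 2.** *Let $L\in\{M-1,M\}$, and let $Y_1,\dots,Y_p$ be i.i.d. with a positive mass function that is constant on $\{0,\dots,L\}$. Let $D$ be the event that all of $0,\dots,L$ are used. Then $\mathbb E[h_L(Y_j)\mathbf 1_{D^c}\mid R]=0$ for each $j$.*

*Proof.* Condition on $R$ and on the set of items rated at most $L$. We may assume that $j$ is in this set. The conditioning fixes the number $k$ of levels used in $\{0,\dots,L\}$ and the position $i$ of $Y_j$ among them. On $D^c$ we have $k\le L$.

All compatible rating vectors are equally likely. Hence the conditional probability of $Y_j=m$ is proportional to
$$
\binom m{i-1}\binom{L-m}{k-i},\qquad 0\le m\le L .
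$$
This is a polynomial in $m$ of degree $k-1<L$. Its sum against $h_L$ is, up to sign, an $L$th finite difference, and so it vanishes. ∎

### S.1.3 Variance on the covering event

**Lemma 3.** *If $p\ge M+3$ and $\eta\in\mathcal H_\alpha$, then*
$$
\operatorname{Var}_\eta(b^\top T\mid\mathcal C)\ge\frac{a^4}{64p^6}\|b\|_1^2 .
$$
*The same bound holds without the conditioning.*

*Proof.* Let $V$ be the variance on the left. For $j\ne k$, let $\mathcal C_{jk}\subset\mathcal C$ be the event that the other $p-2$ coordinates use every level.

Since $p-2\ge N$, each $y\in\mathcal C$ agrees with some $y'\in\mathcal C_{jk}$ outside a set $A$ of two coordinates. Also $P_\eta(Y_{-A}=y'_{-A})\le a^{-2}P_\eta(y')$. Summing over $A$ and $y'$ gives $P_\eta(\mathcal C_{jk}\mid\mathcal C)\ge a^2/p^2$.

By the law of total variance, some $y_{-jk}$ that uses every level has
$$
\operatorname{Var}(b^\top T\mid Y_{-jk}=y_{-jk})\le p^2V/a^2 .
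$$
Given $y_{-jk}$, each value of $(Y_j,Y_k)$ has probability at least $a^2$. On this fiber, $b^\top T$ is therefore within $\Delta=p\sqrt V/a^2$ of a constant.

The mixed difference over $(y_j,y_k)\in\{0,M\}^2$ equals $b_{jk}$. Thus $|b_{jk}|\le4\Delta$ for every pair. The difference between $y_j=m-1$ and $y_j=m$ equals $b_{j,m}+\sum_{l\ne j}b_{jl}z_l/M$. Thus $|b_{j,m}|\le2\Delta+4p\Delta/M$. Since $M\le p$, summing gives $\|b\|_1\le8p^2\Delta$, which is the claim.

Without the conditioning, the law of total variance supplies the required fiber directly. ∎

### S.1.4 A reverse Poincaré inequality

**Lemma 4.** *There is $\kappa>0$, depending only on $\alpha$, such that for every $\eta\in\mathcal H_\alpha$ and every score $F$,*
$$
\sum_j\mathbb E\operatorname{Var}(F\mid Y_{-j})\le\frac2\kappa\,\mathbb EF^2 .
$$

*Proof.* We first bound $W_j=\sum_k|\theta_{jk}|$. Let $\mu_-$ and $\mu_+$ be the conditional laws of $z_j$ at the smallest and largest values of $\sum_k\theta_{jk}z_k$. They differ by the tilt $e^{W_jz}$, so
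$$
\mu_-(e^{W_jz})\,\mu_+(e^{-W_jz})=1 .
$$
Both laws give mass at least $\alpha/3$ to each of $[0,1/3]$ and $[2/3,1]$. Hence $(\alpha/3)^2e^{W_j/3}\le1$, that is, $W_j\le W:=6\log(3/\alpha)$.

Let $\Theta$ be the symmetric edge matrix with zero diagonal. The matrix $A=\Theta+WI$ is positive semidefinite by diagonal dominance. Put $\xi=A^{1/2}z+g$, where $g$ is an independent standard Gaussian vector. In the joint density of $(Y,\xi)$, the factor $\exp(-z^\top Az/2)$ cancels all the interactions. The coordinates of $Y$ are therefore independent given $\xi$.

Since $F$ is a sum of functions of at most two coordinates, its Hoeffding decomposition given $\xi$ has no terms of order above two. Consequently
$$
\sum_j\mathbb E\operatorname{Var}(F\mid Y_{-j},\xi)\le2\,\mathbb E\operatorname{Var}(F\mid\xi)\le2\,\mathbb EF^2 .
$$

Now fix $Y_{-j}$. As $Y_j$ varies, the mean of $\xi$ moves along a segment of length $\sqrt W$. All the resulting Gaussian densities dominate a common function of integral $\kappa=2\Phi(-\sqrt W/2)$, where $\Phi$ is the standard normal distribution function. It follows that, for every function $\psi$,
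$$
\mathbb E[\{F-\psi(\xi)\}^2\mid Y_{-j}]\ge\kappa\operatorname{Var}(F\mid Y_{-j}).
$$
Take $\psi=\mathbb E(F\mid Y_{-j},\xi)$, average, and sum over $j$. ∎

### S.1.5 Filling an unused level

Fix a level $m$. Let $S$ contain each item independently with probability $a$, independently of $Y$, and put $Y'=Y^{S\to m}$. Write
$$
\mathbb E_m[X]=\mathbb E[X\,\mathbf 1\{m\in\mathcal U(Y)\}],\qquad
B=1+p\frac a{1-a}+\binom p2\Big(\frac a{1-a}\Big)^2 .
$$
Note that $B\delta=\mathbb P\{\operatorname{Bin}(p,a)\le2\}$.

**Lemma 5.** *Let $Y$ have a positive law whose single-coordinate conditional probabilities are at least $a$. Let $F$ be a sum of functions of at most two coordinates. For every $\Psi\ge0$,*
$$
\mathbb E_m\Psi(Y')\le\delta\,\mathbb E\Psi(Y). \tag{S2}
$$
*For fixed $y$, the function $G(S)=F(y^{S\to m})$ satisfies*
$$
G(\varnothing)^2\le B\,\mathbb E_SG^2,\qquad
\mathbb E_S\{G(\varnothing)-G(S)\}^2\le B\operatorname{Var}_SG . \tag{S3}
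$$
*Consequently,*
$$
\mathbb E_mF(Y)^2\le B\delta\,\mathbb EF^2. \tag{S4}
$$

*Proof.* Fix $y'$ and let $A=\{j:y'_j=m\}$. The coefficient of $\Psi(y')$ on the left of (S2) is
$$
a^{|A|}(1-a)^{p-|A|}\;\mathbb P(Y_{-A}=y'_{-A},\ Y_j\ne m\text{ for all }j\in A).
$$
The conditional odds of $Y_j\ne m$ are at most $(1-a)/a$. Applying this to each $j\in A$ in turn bounds the coefficient by $\delta\,\mathbb P(Y=y')$.

The function $G$ has degree at most two in the indicators of $S$. Expand it in the orthonormal basis
$$
\chi_A(S)=\prod_{j\in A}\frac{\mathbf 1(j\in S)-a}{\sqrt{a(1-a)}},\qquad |A|\le2 .
$$
Since $\sum_{|A|\le2}\chi_A(\varnothing)^2=B$, Cauchy–Schwarz gives $G(\varnothing)^2\le B\,\mathbb E_SG^2$ and $\{G(\varnothing)-\mathbb E_SG\}^2\le(B-1)\operatorname{Var}_SG$. This proves (S3). Combining its first part with (S2) gives (S4). ∎

## S.2 Proofs

### S.2.1 Proof of Theorem 1

Let $L=M-1$. Let $\bar P$ be the i.i.d. law with mass $a$ at each of $0,\dots,L$ and mass $1-Ma$ at $M$. For $s\in\{0,1\}$, obtain $P_{\eta^s}$ by replacing the law of item 1 with
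$$
\nu_s(m)=a+(1-\alpha)\,2^{1-L}\binom Lm\mathbf 1(m\equiv s\bmod2),\qquad0\le m\le M .
$$
These are positive product laws, so they are CR–MRFs without edges. Their parameters lie in $\mathcal H_\alpha$, and $\operatorname{TV}(P_{\eta^0},P_{\eta^1})=1-\alpha$.

The difference $P_{\eta^0}(y)-P_{\eta^1}(y)$ is a constant multiple of $h_L(y_1)\bar P(y)$. By Lemma 2, its restriction to $D^c$ sums to zero on every ranking class. Given $Y_1=m\le L$, the event $D$ has probability $\rho^\circ$. Hence
$$
\operatorname{TV}(P^R_{\eta^0},P^R_{\eta^1})\le\tfrac12\sum_m|\nu_0(m)-\nu_1(m)|\,\rho^\circ=(1-\alpha)\rho^\circ .
$$
Le Cam's two-point bound shows that every estimator based on $n$ rankings has maximal risk at least $(1-\alpha)(1-n\rho^\circ)/2$. This gives $n_*\ge1/(2\rho^\circ)$.

Under $\bar P$, the function $F=h_L(Y_1)$ is a nonzero score. Lemma 2 and Jensen's inequality give
$$
\mathbb E[\mathbb E(F\mid R)^2]=\mathbb E[\mathbb E(F\mathbf 1_D\mid R)^2]\le\mathbb E[F^2\mathbf 1_D]=\rho^\circ\,\mathbb EF^2 .
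$$
So $\operatorname{eff}_*\le\rho^\circ$, and Lemma 1(b) bounds $\rho^\circ$.

For the last two claims, repeat the construction with $L=M$ and $\bar P$ uniform. If $p\le M$, then $D$ is empty and the two ranking laws agree. If $p\le M+1$, every vector in $D$ is a permutation of the levels, so the nonzero score $\sum_jh_M(Y_j)$ vanishes on $D$. Its conditional expectation given $R$ is then zero by Lemma 2. ∎

### S.2.2 Proof of Theorem 2

Since the coordinates of $T$ lie in $[0,1]$, we have $\operatorname{Var}(b^\top T)\le\|b\|_1^2/4$. By (S1) and Lemmas 1(a) and 3,
$$
b^\top\mathcal I_Rb\ge\rho\operatorname{Var}(b^\top T\mid\mathcal C)\ge\frac{a^4\rho}{16p^6}\,b^\top\mathcal I_Yb .
$$

Let $\mu(\eta)=\mathbb E_\eta(T\mid\mathcal C)$. Suppose that $n_1$ of the rankings have $N$ groups, and let $\bar T$ be the mean of $T$ over the rating vectors that they reveal. Choose $\hat\eta\in\mathcal H_\alpha$ to minimize $\|\mu(\hat\eta)-\bar T\|_2$, and set $\hat\eta=0$ if $n_1=0$.

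Put $b=\hat\eta-\eta$. Convexity of $\mathcal H_\alpha$ and Lemma 3 give
$$
b^\top\{\mu(\hat\eta)-\mu(\eta)\}=\int_0^1\operatorname{Var}_{\eta+tb}(b^\top T\mid\mathcal C)\,dt\ge\frac{a^4}{64p^6}\|b\|_1^2 .
$$
Since $\|\mu(\hat\eta)-\mu(\eta)\|_2\le2\|\bar T-\mu(\eta)\|_2$, it follows that
$$
\|b\|_1\le128\,p^6a^{-4}\|\bar T-\mu(\eta)\|_2 .
$$
Differentiating $P_{\eta+tb}$ in $t$ gives
$$
\operatorname{TV}(P_{\hat\eta},P_\eta)\le\tfrac12\int_0^1\{\operatorname{Var}_{\eta+tb}(b^\top T)\}^{1/2}dt\le\|b\|_1/4 .
$$

The dimension of $T$ is at most $2p^2$, so $\mathbb E(\|\bar T-\mu(\eta)\|_2\mid n_1)\le p/\sqrt{2n_1}$. Chebyshev's inequality gives $\mathbb P(n_1<n\rho/2)\le4/(n\rho)$. The risk is therefore at most
$$
\frac{32p^7}{a^4\sqrt{n\rho}}+\frac4{n\rho}.
$$
This implies the stated bound when $n\rho\ge1$, and that bound is trivial otherwise. For ratings, use all the observations and the unconditional form of Lemma 3. ∎

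### S.2.3 Proof of Corollary 1

Theorems 1 and 2, Lemma 1(c) and $1/a\le p/\alpha$ give
$$
\frac{a^4\rho}{16p^6}\le\operatorname{eff}_*\le\frac\rho{a^2},\qquad
\frac{a^2}{2\rho}\le n_*\le\frac{C_\alpha p^{22}}\rho .
$$
It remains to evaluate $\rho$.

In case 1, $u=\Theta(M)$, and Lemma 1(b,c) gives $\log(1/\rho)=\Theta(M)$.

In case 2, $u=(1+o(1))N^{1-c}$. For fixed $\epsilon$, the last term in Lemma 1(d) is $\exp\{-\Theta(N/\log N)\}$, which is negligible. Thus $u\le\log(1/\rho)\le(e^{\alpha\epsilon}+o(1))N^{1-c}$. Let $\epsilon\to0$.

In case 3, apply Lemma 1(d) with $\epsilon=1$ at $p=\lceil\alpha^{-1}N\log N\rceil$. Since $\rho$ increases with $p$, it is bounded away from zero. ∎

### S.2.4 Proof of Theorem 3

Fix $\eta\in\mathcal H_\alpha$ and a score with $\mathbb EF^2=1$. Put
$$
w_k=\mathbb E[F^2\,\mathbf 1\{|\mathcal U(Y)|=k\}],\qquad\text{so that }\sum_kw_k=1 .
$$
By (S1), the efficiency of $F$ is at least $w_0$. Summing (S4) over $m$ gives $1-w_0\le NB\delta$, which proves (a).

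For the upper bound in (b), Theorem 1 and $N\ge3$ give
$$
\operatorname{eff}_*\le e^{-(1-2/N)u}\le e^{-u}+(2u/N)e^{-u/3}\le e^{-u}+3/N .
$$

For the lower bound, let $\lambda=ap$, so that $B\le(1+2\lambda)^2$. If $u>\log N$, then $e^{-u}<1/N$ and there is nothing to prove. If $\lambda>3\log N$, then $1-w_0\le N(1+2\lambda)^2e^{-\lambda}=O(1/N)$, which suffices. We may therefore assume that $u\le\log N$ and $\lambda\le3\log N$.

*Step 1: filling a level changes $F$ little.* The Efron–Stein inequality gives
$$
\operatorname{Var}_SG\le a\sum_j\mathbb E_S\{G(S\cup\{j\})-G(S)\}^2 .
$$
Apply (S3), then (S2), then $a\le P_\eta(Y_j=m\mid Y_{-j})$, and finally Lemma 4:
$$
\begin{aligned}
\sum_m\mathbb E_m\{F(Y)-F(Y')\}^2
&\le B\delta\sum_j\sum_ma\,\mathbb E\{F(Y^{\{j\}\to m})-F(Y)\}^2\\
&\le2B\delta\sum_j\mathbb E\operatorname{Var}(F\mid Y_{-j})\le4B\delta/\kappa .
\end{aligned}\tag{S5}
$$

*Step 2: filling a level rarely empties another.* For $m\in\mathcal U(Y)$, let $\mathcal G$ be the event $\mathcal U(Y')=\mathcal U(Y)\setminus\{m\}$. Let $s(y)$ count the levels used exactly once, and $\bar s(y)$ those used at most once. The event $\mathcal G$ fails only if $S$ is empty or contains all the items at some used level. Hence
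$$
\mathbb P(\mathcal G^c\mid Y)\le\delta+a\,s(Y)+Na^2 .
$$

Conditionally on $Y_j=m$, the other $p-1$ coordinates satisfy the hypothesis of Lemma 5. By (S4),
$$
\mathbb E[F^2\,\mathbf 1\{Y_j=m,\ Y_l\ne m\text{ for all }l\ne j\}]\le2B\delta\,\mathbb E[F^2\,\mathbf 1\{Y_j=m\}].
$$
Summing over $j$ and $m$, and adding (S4) for the unused levels, gives $\mathbb E[F^2\bar s]\le B\delta(N+2p)$.

When $m\in\mathcal U(Y)$, we have $s(Y)\le\bar s(Y')$ for every $S$. So (S3) and (S2) give $\mathbb E_m[F(Y)^2s(Y)]\le B\delta\,\mathbb E[F^2\bar s]$. Combining these bounds and using $aN\le1$,
$$
\sum_m\mathbb E_m[F(Y)^2\mathbf 1_{\mathcal G^c}]\le Bu\delta+B^2u\delta(1+2\lambda)+B\delta . \tag{S6}
$$

*Step 3: a Poisson recursion.* For $k\ge1$,
$$
kw_k=\sum_m\mathbb E_m[F(Y)^2\,\mathbf 1\{|\mathcal U(Y)|=k\}].
$$
Set $t=N^{-1/2}$. On $\mathcal G$ we have $|\mathcal U(Y')|=k-1$, and there we use
$$
F(Y)^2\le(1+t)F(Y')^2+(1+1/t)\{F(Y)-F(Y')\}^2 .
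$$
Apply (S2) with $\Psi=F^2\mathbf 1\{|\mathcal U|=k-1\}$. This yields
$$
kw_k\le v\,w_{k-1}+\varepsilon_k,\qquad v=(1+t)u .
$$
Here $\varepsilon_k\ge0$ is the part of $(1+1/t)$ times the left side of (S5), plus the left side of (S6), that comes from the event $|\mathcal U(Y)|=k$. Since $B=O(\log^2N)$ and $\delta\le(\log N)/N$,
$$
\sum_{k\ge1}\varepsilon_k\le C_\alpha\Big(\frac{\log^3N}{\sqrt N}+\frac{\log^7N}N\Big)=O_\alpha\Big(\frac{\log^3N}{\sqrt N}\Big).
$$

Put $\varepsilon_0=w_0$. Induction gives $w_k\le\sum_{i=0}^k\varepsilon_i\,v^{k-i}/(k-i)!$. Summing over $k$ gives $1\le e^v(w_0+\sum_{k\ge1}\varepsilon_k)$. Finally, $e^{-v}\ge e^{-u}-tue^{-u}\ge e^{-u}-t$, so
$$
w_0\ge e^{-u}-t-\sum_{k\ge1}\varepsilon_k .
$$
This proves the bound in (b). The stated limit follows because $u\to e^{-c}$. ∎

### S.2.5 Proof of Theorem 4

At $\eta=0$, the functions $Q_d(Y_j)$ for $d\ge1$, together with $Q_1(Y_j)Q_1(Y_k)$ for $j<k$, form an orthonormal basis of the scores. We compute the Gram matrix of their conditional expectations given $R$.

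Relabel the levels as $1,\dots,N$. Let $X_1<\dots<X_K$ be the used levels, and define $r_j$ by $Y_j=X_{r_j}$. Given $K$, the used set is a uniform $K$-subset. It is independent of $(r_1,\dots,r_p)$, which is a uniform surjection onto $\{1,\dots,K\}$ and is equivalent to $R$.

*One item.* Write $x^{(d)}$ and $(x)_d$ for rising and falling factorials. Given $K$, we have $\mathbb P(X_i=x)=\binom{x-1}{i-1}\binom{N-x}{K-i}/\binom NK$. Given also $Y_j$, the variable $r_j-1$ is hypergeometric. The factorial moments of these two laws are
$$
\mathbb E\{Y_j^{(d)}\mid K,r_j\}=r_j^{(d)}\frac{(N+1)^{(d)}}{(K+1)^{(d)}},\qquad
\mathbb E\{(r_j-1)_d\mid K,Y_j\}=(Y_j-1)_d\frac{(K-1)_d}{(N-1)_d}. \tag{S7}
$$
The two conditional expectation operators are adjoint, and neither raises polynomial degree. They therefore map orthogonal polynomials to multiples of orthogonal polynomials.

Let $Q_d^K$ be the orthonormal polynomials on $\{1,\dots,K\}$, with $Q_d^K=0$ for $d\ge K$. Then
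$$
\mathbb E\{Q_d(Y_j)\mid R\}=\sigma_{d,K}\,Q_d^K(r_j).
$$
Comparing leading coefficients shows that $\sigma_{d,K}^2$ is the product of the two ratios in (S7). That product telescopes to the formula in Section 4.

*Two items.* Given $K\ge2$, for $j\ne k$ we have $r_j=r_k$ with probability $\tau=S(p-1,K)/S(p,K)$. In that case the common value is uniform, and otherwise $(r_j,r_k)$ is a uniform pair of distinct values. For $1\le d,d'<K$ it follows that
$$
\mathbb E\{Q_d^K(r_j)Q_{d'}^K(r_k)\mid K\}=\mathbf 1(d=d')\Big(\tau-\frac{1-\tau}{K-1}\Big)=-\mathbf 1(d=d')\,\beta_K ,
$$
where we used $S(p,K)=KS(p-1,K)+S(p-1,K-1)$. So different degrees are orthogonal. The block of degree $d$ has diagonal entries $\mathbb E\sigma_{d,K}^2$ and off-diagonal entries $-\mathbb E[\sigma_{d,K}^2\beta_K]$, which gives the two stated eigenvalues.

*Edges.* We must show that the blocks with $d\ne2$ are orthogonal to the edge scores. For $d=1$ this follows by reversing the scale, which changes the sign of $Q_1(Y_l)$ and fixes $Q_1(Y_j)Q_1(Y_k)$.

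For $d\ge3$ it suffices to show that $\mathbb E\{Q_1(Y_j)Q_1(Y_k)\mid K,r_l=i\}$ is a polynomial of degree at most two in $i$. Given the partition of the items into tied groups, the order of the groups is uniform. The conditional expectation is therefore a linear combination, with coefficients not depending on $i$, of
$$
1,\qquad \mathbb E\{Q_1(X_i)^2\mid K\},\qquad \mathbb E\Big\{Q_1(X_i)\sum_{i'}Q_1(X_{i'})\,\Big|\,K\Big\}.
$$
Moreover,
$$
\mathbb E\Big(\sum_{i'}X_{i'}\,\Big|\,K,X_i\Big)=\frac{(K+1)X_i+(K-i)(N+1)}2 .
$$
By (S7), all three functions have degree at most two in $i$.

*Bounds and limit.* Nonnegativity of the conditional variance of $\sum_jQ_1^K(r_j)$ gives $0\le\beta_K\le1/(p-1)$. Also $\sigma_{d,K}^2\le\zeta^{N-K}$, where $\zeta=1-d(d+1)/\{M(M+1)\}$. Negative association gives $\mathbb E\zeta^{N-K}\le e^{-(1-\zeta)u_0}$, which proves the upper bound.

If $u_0\to v$, then $p\to\infty$ and $N-K$ converges in law to Poisson$(v)$, by the classical occupancy limit. For each fixed $k$ we have $\sigma_{d,N-k}^2\to(1-x^2)^k$. Since $0\le\sigma^2_{d,K}\le1$, the first eigenvalue tends to $e^{-vx^2}$. ∎

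### S.2.6 Proof of Proposition 1

All constants in this proof depend only on $\Lambda$, and we may assume that $M$ is large. Let $h=2^{1-M}h_{M-1}$. Then $|h|\le1$, $\max|h|\ge1/M$ and $h(M)=0$. Every level has probability at least $c/M$, so $\operatorname{Var}h(Y_1)\ge c/M^3$. It therefore suffices to prove
$$
\mathbb E\big|\mathbb E\{h(Y_1)\mid R\}\big|\le Ce^{-cM}.
$$
Adding independent items only refines $R$, so we may take $p=\lfloor\Lambda M\rfloor$.

Let $\tilde R$ be the ranking of the uncapped values $\lfloor U_j\rfloor$. Let $X_1<X_2<\cdots$ be the levels of its groups, with $X_0=-1$, and let $b$ be the index of the group containing item 1. Then $h(Y_1)=h(X_b)$.

By memorylessness, given $\tilde R$, the gaps $X_\ell-X_{\ell-1}-1$ are independent geometric variables. Their ratios $q$ satisfy $q\ge\exp(-\sum_j\gamma_j)\ge e^{-\Lambda^2}$. Each gap has a characteristic function of modulus $(1-q)/|1-qe^{\mathrm i\omega}|$. This is at most a constant $r<1$ whenever $\omega$ is at distance at least $\pi/4$ from $2\pi\mathbb Z$.

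The capped ranking $R$ is a function of $\tilde R$ and $L=\#\{\ell:X_\ell<M\}$. Hence
$$
\mathbb E\big|\mathbb E\{h(Y_1)\mid R\}\big|\le2\sum_{\ell=0}^p\mathbb E\big|\mathbb E\{h(X_b)\mathbf 1(L\ge\ell)\mid\tilde R\}\big| . \tag{S8}
$$

Each level below $M$ is used with probability bounded away from zero. By the bounded differences inequality, there is $\epsilon>0$ such that both $[0,M/4)$ and $(3M/4,M-1]$ contain at least $\epsilon M$ used levels, except with probability $Ce^{-cM}$. Also $|h|\le Ce^{-cM}$ outside $[M/4,3M/4]$. Up to an $L^1$ error of $Ce^{-cM}$, we may therefore replace $h(X_b)\mathbf 1(L\ge\ell)$ by

- $0$, if $b\le\epsilon M$;
- $h(X_b)$, if $b>\epsilon M$ and $\ell\le b+\epsilon M$;
- $h(X_b)\mathbf 1(X_\ell<M)$, if $b>\epsilon M$ and $\ell>b+\epsilon M$, read as zero when group $\ell$ does not exist.

These cases are determined by $\tilde R$.

In the last case, write both factors as Fourier integrals over $[-\pi,\pi]$, in variables $\omega$ and $\phi$. Their transforms have moduli $|\sin(\omega/2)|^{M-1}$ and at most $M$, respectively. If $|\omega|\le\pi/2$, the first modulus is at most $2^{-(M-1)/2}$. Otherwise, one of $\omega+\phi$ and $\phi$ is at distance at least $\pi/4$ from $2\pi\mathbb Z$. The first $b$ gaps carry the frequency $\omega+\phi$ and the next $\ell-b$ carry $\phi$, so
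$$
\big|\mathbb E(e^{\mathrm i\omega X_b+\mathrm i\phi X_\ell}\mid\tilde R)\big|\le r^{\epsilon M}.
$$
The conditional expectation is thus at most $M\{2^{-(M-1)/2}+r^{\epsilon M}\}$ in absolute value. The second case is handled in the same way with $\phi=0$. Summing over $\ell$ in (S8) completes the proof. ∎
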